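# Clusters of Zeros of the Spectrogram of White Noise with Hermite Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_r$ be the number of zeros, in a disc of radius $r$, of the spectrogram of complex white noise with the Hermite window of order $n$. For $n\ge1$, the pair correlation function of these zeros is known to have a positive limit at the origin. We settle the corresponding question for any number of points. For all $n\ge0$ and $k\ge1$, the ratio $\mathbb E[N_r(N_r-1)\cdots(N_r-k+1)]/(\mathbb EN_r)^k$ has a finite limit as $r\to0$. This limit is positive exactly when $k\le(n+1)^2$ and $k$ is a square or a product of two consecutive integers. In these cases we compute it up to a positive factor depending only on $k$, and we find the limiting law of the total charge of the cluster. For all other $k$, the ratio is bounded by a positive power of $r$.

## 1. Introduction

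Flandrin [9] proposed using the zeros of a spectrogram to separate signal from noise, because the zeros produced by white noise are very evenly spread. For a Gaussian window they are the zeros of the Gaussian entire function [4], whose short-range behavior is well understood. Nazarov and Sodin [19] showed that their $k$-point intensity is locally comparable to $\prod_{i<j}|z_i-z_j|^2$. Hence, for every $k\ge2$, small clusters of $k$ zeros are much rarer than for a Poisson process.

With a Hermite window of order $n\ge1$, the random function is polyanalytic and its zeros carry charges $\pm1$. Haimi, Koliander and Romero [12] computed their intensity, and Abreu and Shirai [1] studied correlations between different orders. For $n=1$, the pair correlation tends to $6/25$ at the origin; see Baber [3] and Haimi, Odelius and Romero [13], who also treat pairs with prescribed charges. Bellourak, Meignen, Polisano and Nahon [6, Proposition 5.2] obtained the limit for every order:
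$$
l_n=\frac{n(n+1)(n^2+n+1)}{(2n^2+2n+1)^2}.\tag{1}
$$
Close pairs are therefore as frequent as in a Poisson process, up to a constant factor. Critical points of real Gaussian fields behave similarly [5, 17].

These short-range results for Hermite windows concern only two points. The goal of this article is to treat $k$ points, for all $k$ and $n$. We prove that the probability of finding $k$ zeros in a disc of radius $r$ is always $O(r^{2k})$, and that it has this Poisson order exactly for
$$
k=1,\,2,\,4,\,6,\,9,\,12,\,\dots,\,n(n+1),\,(n+1)^2 .
$$
For these $k$ we determine how the leading constant depends on $n$. The case $k=2$ gives back (1), averaged over the disc.

Instead of expanding the Kac–Rice formula, we estimate the volume of the set of Taylor coefficients that produce $k$ nearby zeros. Resolution of singularities, used as in [2], reduces this estimate to an inequality for Puiseux series, whose equality cases give the list above. Several other ideas come from earlier work. The clusters that realize the Poisson order are modeled on Wilmshurst's harmonic polynomials [21]. Kergin interpolation was applied to moments of zero counts in [10]. For large $k$ we need a deterministic bound, for which we combine Hermite's trace form, the Euler–Jacobi formula in the spirit of [15], and the idea of Lundberg, Rosen and Zhang [18] of counting polyanalytic zeros with the Thom conjecture.

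Section 2 describes the model and the results we quote. Section 3 contains the deterministic bound and the reduction to finitely many coefficients. Section 4 states the main theorem and derives it from a volume estimate. The longer proofs are in the appendix.

## 2. Background

### 2.1. The polyanalytic model

We recall some facts from [1, Section 4] and [6, Sections 3–5]. Let $\xi$ be complex white noise and $h_n$ the Hermite window. Up to a nonvanishing factor, the short-time Fourier transform $V_{h_n}\xi(\bar z/\sqrt\pi)$ equals $f_n(z)=F(z,\bar z)$, where
$$
F=\sum_{j\ge-n}\alpha_j\psi_j,\qquad
\psi_j(z,w)=z^j\frac{L_n^{(j)}(zw)}{L_n^{(j)}(0)},\qquad
\psi_{-j}(z,w)=w^j\frac{L_{n-j}^{(j)}(zw)}{L_{n-j}^{(j)}(0)}.\tag{2}
$$
The second formula is for $j\ge0$ and the third for $1\le j\le n$. This is the expansion in complex Hermite polynomials, renormalized. The $\alpha_j$ are independent centered circular complex Gaussian variables with variances
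$$
\sigma_j=\frac{(n+j)!}{n!\,j!^2}\quad(j\ge0),\qquad \sigma_{-j}=\frac{n!}{(n-j)!\,j!^2}\quad(1\le j\le n).
$$
We put $\alpha_{-j}=\sigma_{-j}=0$ for $j>n$. The Laguerre quotients in (2) have degree at most $n$, constant term $1$, and coefficients bounded uniformly in $j$.

Let $\mathcal F$ be the class of entire functions $F(z,w)$ that are polynomials of degree at most $n$ in $w$, satisfy the Landau equation
$$
F_{zw}=wF_w-nF,\tag{3}
$$
and for which $F(z,\bar z)$ has only simple zeros. The function (2) belongs to $\mathcal F$ almost surely. The *charge* of a zero is the sign of $|F_z|^2-|F_w|^2$. The zeros of $f_n$ form a stationary point process, and their number $N_r$ in $\{|z|<r\}$ satisfies
$$
\mathbb EN_r=\lambda_nr^2,\qquad \lambda_n=\frac{2n^2+2n+1}{2n+1}.
$$

### 2.2. Real and complex zeros

For a holomorphic function $G(z,w)$, set $G^*=\overline{G\circ\iota}$, where $\iota(z,w)=(\bar w,\bar z)$. The *complex zeros* of $G$ are the solutions of $G=G^*=0$. The Jacobian of this system is $J_G=G_z(G_z)^*-G_w(G_w)^*$. The complex zeros fixed by $\iota$ are the *real zeros*, that is, the zeros of $G(z,\bar z)$. The others come in pairs.

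We use the following four results.

**(T1) Global residues** [11, Chapter 5]. If $P$ is $z^d$ plus a polynomial of lower total degree, then $P$ has $d^2$ complex zeros $x$, counted with multiplicities $\mu_x$. There is a linear form $\operatorname{Res}$ on $\mathbb C[z,w]$, vanishing on the ideal $(P,P^*)$, with $\operatorname{Res}(gJ_P)=\sum\mu_xg(x)$. If $\deg g\le2d-2$, then $\operatorname{Res}g$ is the coefficient of $(zw)^{d-1}$ in $g$.

**(T2) The slice-Bennequin inequality** [16, 20]. Suppose that a closed braid with $d$ strands and exponent sum $\varepsilon$ bounds a compact oriented surface without closed components, smoothly embedded in the four-ball. Then the surface has Euler characteristic at most $d-|\varepsilon|$.

**(T3) Kergin interpolation** [14]. Given a smooth function $g$ and $k$ points of a disc $\Delta\subset\{|z|<1\}$, some polynomial in $(z,\bar z)$ of degree less than $k$ agrees with $g$ at these points and has coefficients bounded by $C_k\|g\|_{C^{k-1}(\Delta)}$.

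**(T4) Resolution of singularities** [2, 7]. For a nonzero real polynomial $\Pi$ on $\mathbb R^m$, there is a proper analytic map $\pi$ from an $m$-manifold to $\mathbb R^m$ that is a diffeomorphism above $\{\Pi\ne0\}$. In suitable local coordinates, $\Pi\circ\pi$ and $\det d\pi$ are both monomials times nonvanishing functions.

We also use the Tarski–Seidenberg principle and, over complete valued fields, Hensel's lemma, Weierstrass preparation and Newton polygons [8].

## 3. Zeros near a dominant monomial

### 3.1. A deterministic bound

Define
$$
e(d)=\sum_{j\ge-n}(d-|j|)_+=d^2-\binom{(d-n)_+}{2}.
$$
Making all lower coefficients comparable to $z^d$ at scale $r$ has probability of order $r^{2e(d)}$. We therefore compare $e(d)$ with the number of zeros that can then appear. Since $e(0)=0$ and the increments of $e$ increase strictly, $e(d)+e(d')<e(d+d')$ for $d,d'\ge1$.

**Lemma 3.1.** *Let $P=p(z)+q(w)$ be a polynomial with $\deg p=d$, $\deg q=m\ge1$ and $\ell=d-m\ge2$. Let $G_i\to P$ locally uniformly on $\mathbb C^2$, where the $G_i$ are entire and have only simple real zeros. Then, in any fixed disc, $G_i$ has fewer than $d^2-\binom\ell2$ real zeros for large $i$.*

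The proof is given in Appendix 6.1. Note that $P$ itself may have multiple zeros.

A *zoom* is a sequence $G_i(z,w)=c_iF_i(z_i+s_iz,\bar z_i+s_iw)$ with $F_i\in\mathcal F$, $c_i\ne0$, $z_i\to0$ and $s_i\to0^+$. By (3), any locally uniform limit $P$ of a zoom satisfies $P_{zw}=0$. It also has degree at most $n$ in $w$.

**Proposition 3.1.** *Let a zoom converge locally uniformly to a polynomial $p(z)$. Let $\Delta$ be a closed disc in which $p$ vanishes only at the center, to order $d\ge1$. For large $i$, the function $G_i$ has at most $e(d)$ real zeros in $\Delta$, and fewer than $e(d)$ if $d\ge n+2$.*

*Proof.* For large $i$, the function $G_i$ has exactly $d^2$ complex zeros in the corresponding bidisc. This settles the case $d\le n+1$. For $d\ge n+2$ we use induction, and we may pass to subsequences.

The function $(\partial_z^{d-1}G_i)(z,\bar z)$ has a zero tending to the center of $\Delta$, because $p^{(d-1)}$ has a simple zero there. Move that zero to the origin, write $G_i=\sum g_{ab}z^aw^b$, and set
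$$
\rho_i=\max_{a+b<d}|g_{ab}|^{1/(d-a-b)}.
$$
Then $\rho_i\to0$, and $\rho_i>0$ because real zeros are simple. By Cauchy's estimates, a subsequence of the zoom $\rho_i^{-d}G_i(\rho_i\,\cdot)$ converges to a polynomial $P=\tilde p(z)+q(w)$ with leading form $cz^d$. This polynomial has no $z^{d-1}$ term and differs from $cz^d$. Its $d^2$ complex zeros account for all those of $G_i$ in the bidisc.

If $q$ is not constant, Lemma 3.1 applies with $\ell\ge d-n$ and gives fewer than $e(d)$ real zeros. Otherwise $P$ is a polynomial in $z$ with at least two distinct roots, of multiplicities $d_j<d$. By induction there are at most $\sum e(d_j)<e(d)$ real zeros. ∎

### 3.2. Reduction to finitely many coefficients

Fix $k\ge1$, and put $K=3k+n$ and $M=2(K+n+1)$. From now on $\alpha=(\alpha_j)_{-n\le j\le K}$ is viewed as a vector of $\mathbb R^M$, and $F_\alpha=\sum_{j\le K}\alpha_j\psi_j$. Constants may depend on $n$ and $k$.

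**Proposition 3.2.** *There is $\eta\in(0,1)$ with the following property. Suppose that $F=\sum\alpha_j\psi_j\in\mathcal F$, with all $|\alpha_j|\le1$, has at least $k$ real zeros in $\{|z|<r\}$, where $r<\eta$. Then:*

**(X1)** *There is a polynomial $E$ of degree less than $k$, with coefficients bounded by $r^{2k+1}$, such that $F_\alpha+E$ has $k$ distinct real zeros in $\{|z|<r\}$.*

**(X2)** *There are no $s\in[r,\eta]$ and $d\in\{n+2,\dots,K\}$ with $e(d)\le k$ and*
$$
s^{K+1}+\sum_{j\le K,\ j\ne d}|\alpha_j|s^{|j|}\le\eta\,|\alpha_d|s^d .
$$

*Proof.* The tail $F-F_\alpha$ has $C^{k-1}$ norm $O(r^{K+2-k})=O(r^{2k+2})$ on the disc, so (T3) gives (X1). If (X2) failed along a sequence $\eta\to0$, we could fix $d$ and obtain a zoom $F(s\,\cdot)/(\alpha_ds^d)$ converging to $z^d$. It would have at least $k\ge e(d)$ real zeros in the unit disc, contradicting Proposition 3.1. ∎

Let $X$ be the set of pairs $(r,\alpha)$ with $0<r<\eta$ and $|\alpha_j|\le1$ that satisfy (X1) and (X2). It is bounded and semialgebraic, and its sections $X_r$ increase with $r$.

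## 4. Computation of the $k$-point limits

### 4.1. The main result

Set
$$
\mathcal Q_n=\{d^2:1\le d\le n+1\}\cup\{d(d+1):1\le d\le n\},
$$
and write $N^{[k]}=N(N-1)\cdots(N-k+1)$.

**Theorem 4.1.** *Let $n\ge0$ and $k\ge1$. As $r\to0$, the following hold.*

1. *If $k\notin\mathcal Q_n$, then $\mathbb P(N_r\ge k)$ and $\mathbb EN_r^{[k]}$ are $O(r^{2k+\delta})$ for some $\delta=\delta(n,k)>0$.*

2. *If $k\in\mathcal Q_n$, then $\mathbb P(N_r\ge k)\sim C_{n,k}r^{2k}$ and $\mathbb EN_r^{[k]}\sim k!\,C_{n,k}r^{2k}$, where*
$$
C_{n,k}=\frac{\gamma_k}{\prod_{|j|<d}\sigma_j}\times
\begin{cases}
\dfrac{\sigma_d^{2d}+\sigma_{-d}^{2d}}{\sigma_d+\sigma_{-d}},&k=d^2,\\[3mm]
\dfrac{\big[\sigma_d\,\sigma_{-d}\,(\sigma_{d+1}+\sigma_{-d-1})\big]^d}{(\sigma_d+\sigma_{-d})^{d+1}},&k=d(d+1),
\end{cases}
$$
*and $\gamma_k\in(0,\infty)$ does not depend on $n$.*

*In particular, $l_n^{[k]}=\lim_{r\to0}\mathbb EN_r^{[k]}/(\mathbb EN_r)^k$ exists and is finite. It is positive if and only if $k\in\mathcal Q_n$, and then equals $k!\,C_{n,k}/\lambda_n^k$.*

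**Remark 4.1.** For $k=2$, the ratio is the mean of the pair correlation function over pairs of points of the disc. We have $\sigma_1=n+1$, $\sigma_{-1}=n$ and $\sigma_2+\sigma_{-2}=(n^2+n+1)/2$. The theorem thus gives $l_n^{[2]}=\gamma_2l_n$, and the known value at $n=1$ gives $\gamma_2=1$. In general $\sigma_{\pm j}\sim n^j/j!^2$ as $n\to\infty$. So for each $k$ of the form $d^2$ or $d(d+1)$, the sequence $l_n^{[k]}$ has a finite positive limit, just as $l_n\to1/4$.

### 4.2. Coordinates for a cluster

Let $k\in\mathcal Q_n$ and $d=\lfloor\sqrt k\rfloor$. Consider the harmonic polynomial
$$
H(z)=\sum_{j=0}^d\alpha_jr^{j-d}z^j+\sum_{j=1}^d\alpha_{-j}r^{j-d}\bar z^j ,
$$
and let $H_d$ be its part of degree $d$. With $\|\cdot\|$ the normalized $L^2$ norm on the unit circle, define
$$
R(r,\alpha)=\|H\|^2+\|H_d\|^{-2}+
\begin{cases}0,&k=d^2,\\ r^{-2}\|\operatorname{Re}H\wedge\operatorname{Im}H\|^2,&k=d(d+1).\end{cases}
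$$
Here $\|U\wedge V\|^2$ is the Gram determinant of $U$ and $V$. Note that $R\ge2$. If $k\notin\mathcal Q_n$, we put $R=1/r$.

For $k\in\mathcal Q_n$ we introduce *cluster coordinates* for $(\alpha_j)_{|j|\le d}$. If $k=d^2$, they are the coefficients of $H$, and the Jacobian of the change of variables is $r^{2k}$. If $k=d(d+1)$, we write
$$
H=e^{i\theta}\Big(A\operatorname{Re}(e^{i\varphi}z^d)+U+ir\big(B\operatorname{Im}(e^{i\varphi}z^d)+V\big)\Big),
$$
where $\theta\in[0,\pi)$, $\varphi\in[0,2\pi)$, $A>r|B|$, and $U,V$ are real harmonic polynomials of degree less than $d$. Thus $\alpha_{\pm d}=\frac12e^{i(\theta\pm\varphi)}(A\pm rB)$. Each of $U$ and $V$ has $2d-1$ real coordinates, so Lebesgue measure becomes
$$
c_d\,r^{2k}(A^2-r^2B^2)\,d\theta\,d\varphi\,dA\,dB\,dU\,dV.\tag{4}
$$
Moreover $\|H_d\|\le A$ and $\|\operatorname{Re}H\wedge\operatorname{Im}H\|\ge cAr(|B|+\|V\|)$.

In both cases, $R\le R_0$ confines the cluster coordinates to a bounded set independent of $r$. Hence
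$$
\big|\{\alpha:\ |\alpha_j|\le1,\ R(r,\alpha)\le R_0\}\big|=O_{R_0}(r^{2k}).\tag{5}
$$
The main estimate says that large values of $R$ contribute little.

**Proposition 4.1.** *For every $n\ge0$ and $k\ge1$ there is $\delta>0$ such that*
$$
\int_{X_r}R(r,\alpha)^\delta\,d\alpha=O(r^{2k}).
$$

The proof is given in Appendices 6.2 and 6.3.

### 4.3. Proof of Theorem 4.1

*Upper bounds.* Let $S=\sup_{j\ge-n}|\alpha_j|$, and let $m\ge1$ be an integer. On the event $\{N_r\ge k,\ m-1<S\le m\}$, Proposition 3.2 gives $\alpha/m\in X_r$. Also $R(r,\alpha)\le m^4R(r,\alpha/m)$.

Some $|\alpha_j|$ exceeds $m-1$ on this event. If this happens for an index $j\le K$, the density of $\alpha$ is at most $Ce^{-cm^2}$. The event that it happens for an index $j>K$ is independent of $\alpha$ and has probability at most $Ce^{-cm^2}$. Therefore
$$
\mathbb E[R^\delta;\,N_r\ge k]\le C\sum_{m\ge1}e^{-cm^2}m^{M+4\delta}\int_{X_r}R^\delta\,d\alpha=O(r^{2k}).\tag{6}
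$$
This proves the probability bound in part 1, and it gives $\mathbb P(N_r\ge k)=O(r^{2k})$ for all $k$.

*Factorial moments.* Cover the unit disc by at most $Cm^2$ discs of radius $1/m$. Stationarity gives $\mathbb P(N_1\ge Ckm^2)=O(m^{2-2k})$ for each $k$, so all moments of $N_1$ are finite. Hölder's inequality and the bound $\mathbb P(N_r\ge k+1)=O(r^{2k+2})$ then yield
$$
\mathbb EN_r^{[k]}=k!\,\mathbb P(N_r\ge k)+O(r^{2k+1}).
$$
It remains to find the limit of $r^{-2k}\mathbb P(N_r\ge k)$ for $k\in\mathcal Q_n$. By (6), we may compute it on bounded sets of cluster coordinates and then let these sets grow. The resulting limit is finite.

*The case $k=d^2$.* Fix the cluster coordinates and the higher coefficients. Then $f_n(rz)/r^d\to H$ in $C^1$ on the closed unit disc. By Sard's theorem, for almost every constant term, $H$ has only simple zeros and none on the circle. The number of zeros then converges, and dominated convergence applies.

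Let $v_d$ be the volume in $\mathbb C^{2d-1}$ of the set of complex harmonic polynomials $G$ of degree less than $d$ for which $z^d+G$ has $d^2$ zeros in the unit disc. The real-linear map $\zeta\mapsto\alpha_d\zeta+\alpha_{-d}\bar\zeta$ sends $z^d$ to $H_d$. It acts on the space of such $G$ with determinant $(|\alpha_d|^2-|\alpha_{-d}|^2)^{2d-1}$. So the limit is
$$
\frac{v_d}{\prod_{|j|<d}\pi\sigma_j}\;\mathbb E\,\big||\alpha_d|^2-|\alpha_{-d}|^2\big|^{2d-1}.
$$
The variables $|\alpha_{\pm d}|^2$ are independent and exponential, or zero when $\sigma_{-d}=0$. Hence
$$
\mathbb E\big(|\alpha_{\pm d}|^2-|\alpha_{\mp d}|^2\big)_+^{2d-1}=\frac{(2d-1)!\,\sigma_{\pm d}^{2d}}{\sigma_d+\sigma_{-d}}.\tag{7}
$$
This gives the stated formula with $\gamma_k=(2d-1)!\,\pi^{1-2d}v_d$.

*The case $k=d(d+1)$.* The nonharmonic terms in (2) are smaller than the corresponding harmonic ones by a factor $O(r^2)$. So the real part of $e^{-i\theta}f_n(rz)$ divided by $r^d$, and its imaginary part divided by $r^{d+1}$, converge in $C^1$ to
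$$
A\operatorname{Re}(e^{i\varphi}z^d)+U,\qquad \operatorname{Im}(\zeta z^{d+1})+B\operatorname{Im}(e^{i\varphi}z^d)+V.\tag{8}
$$
Here $\zeta=e^{-i\theta}\alpha_{d+1}-e^{i\theta}\bar\alpha_{-d-1}$ is circular Gaussian with variance $\sigma_{d+1}+\sigma_{-d-1}$. As before, the number of zeros converges almost everywhere.

By homogeneity, the volume of the set of $(U,B,V)$ for which (8) has $k$ zeros in the unit disc is $A^{2d-1}|\zeta|^{2d}$ times a function of $(\varphi,\arg\zeta)$. By (4), the limit is a constant depending only on $d$ times
$$
\frac{\mathbb E|\zeta|^{2d}}{\prod_{|j|\le d}\sigma_j}\int_0^\infty A^{2d+1}\exp\Big(-\frac{A^2}{4\sigma_d}-\frac{A^2}{4\sigma_{-d}}\Big)\,dA.
$$
Evaluating this expression gives the stated formula.

*Positivity of $\gamma_k$.* Let $d'=k/d\in\{d,d+1\}$. For generic unimodular $a$ and $b$, the zero sets of $\operatorname{Re}(az^d)$ and $\operatorname{Re}(b(z-1)^{d'})$ are two pencils of lines that cross transversally at $dd'$ points. A dilation brings these points into the unit disc. A real-linear change of the target puts the pair in the form $z^d+G$ or (8). Simple zeros persist under perturbation, so the relevant volumes are positive. ∎

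### 4.4. On the charges in a cluster

**Proposition 4.2.** *Let $k\in\mathcal Q_n$, condition on $N_r\ge k$, and let $r\to0$. If $k=d^2$, the total charge in the disc is $\pm d$ with limiting probabilities $\sigma_{\pm d}^{2d}/(\sigma_d^{2d}+\sigma_{-d}^{2d})$. If $k=d(d+1)$, it is zero with probability tending to one.*

*Proof.* The leading forms of the two components of the limiting map are almost surely coprime. By Bézout's theorem, the $k$ zeros in the unit disc are all of its zeros. The total charge is therefore the winding number of the pair of leading forms.

For $k=d^2$ this number is $d\operatorname{sgn}(|\alpha_d|-|\alpha_{-d}|)$, and (7) gives the weights. For (8), replacing $z$ by $-z$ changes the sign of exactly one leading form. The winding number thus equals its opposite, and so is zero. ∎

The positive and negative zeros of $f_1$ are the saddle points and the local maxima of the spectrogram with Gaussian window [6, Section 4.2]. These points therefore form clusters of Poisson order only for $k=1,2,4$. With probability tending to one, a cluster of four consists of three saddles and one maximum.

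## 5. Conclusion

The positive limit (1) is one term of a finite list. With the Hermite window of order $n$, clusters of $k$ zeros have Poisson order exactly when $k$ is a square or a product of two consecutive integers and $k\le(n+1)^2$. All other clusters are rarer by a power of the radius. We have not found the best exponent $\delta(n,k)$, and for $k\ge4$ the constants $\gamma_k$ are given as volume integrals rather than in closed form.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

We may take $p$ monic. Let $q_m$ be the leading coefficient of $q$. In a large fixed bidisc, $G_i$ has $d^2$ complex zeros for large $i$. We show that more than $\binom\ell2$ of them are not real.

**The case $m>\ell/2$.** Nonreal zeros of $P$ persist under perturbation, so it suffices to count those. Let $S$ be the space of polynomials
$$
f=\sum_{0\le b\le\ell/2-1}f_b(z)w^b,\qquad \deg f_b\le\ell-1-b,
$$
for which the Euclidean divisions $f_bp'=t_bp+\rho_b$ satisfy $\deg\rho_b\le d-2-b$. This imposes $b+1$ linear conditions on $f_b$, so
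$$
\dim S\ge\sum_b(\ell-2b-1)=\lfloor\ell^2/4\rfloor .
$$

For $f\in S$, put $g=\sum_b(\rho_b-t_bq)w^b$ and $h=fq'$. Both have degree at most $d-2$. Moreover $g\equiv fP_z$ modulo $P$, and $h=fP_w$. By (T1), for every polynomial $\chi$,
$$
\sum_x\mu_x\,(ff^*\chi)(x)=\operatorname{Res}\big((gg^*-hh^*)\chi\big).\tag{9}
$$
The right side vanishes for $\chi=1$.

Suppose that $f\ne0$, and let $f^{\rm top}$ be its leading form. No $f_b$ is a nonzero constant, because $\deg p'=d-1$. So $q\sum t_bw^b$ has leading form $d\,q_mw^mf^{\rm top}/z$. Since $b<m$, none of the monomials of this form is cancelled by the terms $\rho_bw^b$. The leading form of $h$ is $m\,q_mw^{m-1}f^{\rm top}$, of the same degree.

Take $\chi=(zw)^{d-1-\deg g}$. The right side of (9) becomes the sum of the squared moduli of the coefficients of $g$ in degree $\deg g$, minus the same sum for $h$. It is positive because $d>m$. Hence $f$ does not vanish at all complex zeros of $P$.

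Thus $S$ embeds as an isotropic subspace for the Hermitian form $\sum_x\mu_xv(x)\overline{v(\iota x)}$ on functions on the complex zero set. This form is nondegenerate and has one negative square for each pair of nonreal zeros. So there are at least $2\lfloor\ell^2/4\rfloor>\binom\ell2$ nonreal zeros.

**The case $m\le\ell/2$.** This is a local form of the idea of [18]. Fix a large $\varrho$, and then take $G=G_i$ close to $P$ on the bidisc of radius $3\varrho$. Add a small generic constant $c$ to $G$. The simple real zeros persist, the curve $G=0$ becomes smooth in the bidisc, and all complex zeros there become simple. The last point holds because the critical values of $(G,G^*)$ near $0$ form a proper analytic set, which contains no open piece of $\{(c,\bar c)\}$.

Over $|w|\le2\varrho$, the curve is a $d$-sheeted branched covering. Its ramification points, counted with multiplicity, are close to the $m(d-1)$ solutions of $P=p'=0$. Over $\varrho/2\le|w|\le2\varrho$, its $d$ branches satisfy $z^d=-q_mw^m(1+o(1))$ and $dz/dw=o(1)$ as $\varrho\to\infty$. The part $\Sigma$ of the curve where $|z+\bar w|\le\varrho$ is therefore obtained by removing collars. It has no closed component, and its Euler characteristic is $d-m(d-1)$.

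The map $(\zeta,\omega)=(z+\bar w,z\bar w)$ identifies $x$ with $\iota x$ and makes no other identification. Off the real plane it is a local diffeomorphism. At a simple real zero we have $|dz|\ne|dw|$ on the tangent line of $\Sigma$, so $d\zeta$ is injective there. The image of $\Sigma$ is thus an immersed surface in $\{|\zeta|\le\varrho,\ |\omega|\le\varrho^2\}$. It has one transverse double point for each of the $\nu$ pairs of nonreal zeros.

On its boundary, $|\zeta|=\varrho$ and $\omega^d=-q_m\varrho^{2m}\zeta^\ell(1+o(1))$, with one strand for each $d$-th root. The boundary is therefore the closed torus braid with $d$ strands and exponent sum $\pm\ell(d-1)$. Replacing the two discs at each double point by an oriented annulus lowers the Euler characteristic by $2$. By (T2),
$$
d-m(d-1)-2\nu\le d-\ell(d-1).
$$
Hence $2\nu\ge(d-1)(\ell-m)\ge\ell^2/2>\binom\ell2$. ∎

### 6.2. Proof of Proposition 4.1

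Apply (T4) to the product of $r$, the numerator and denominator of $R$, and the polynomials in a quantifier-free description of $X$. Up to a null set, $X$ is then a finite union of sets $\pi((0,1)^{M+1})$. Each $\pi$ is analytic near the closed cube and injective in its interior. In the coordinates $y$ of such a cube, up to factors bounded above and below,
$$
r\asymp y^{\mathbf a},\qquad R\asymp y^{-\mathbf b},\qquad d\alpha\,\frac{dr}r\asymp y^{\mathbf c}\prod_i\frac{dy_i}{y_i}.
$$
We claim that, for every index $i$,
$$
\mathbf c_i\ge2k\mathbf a_i,\quad\text{with equality only if }\mathbf a_i>0,\ \mathbf b_i=0\text{ and }k\in\mathcal Q_n.\tag{10}
$$

Assume (10) for the moment. The sets $X_s$ increase with $s$, and $R(s,\alpha)\asymp R(r,\alpha)$ for $s\in[r,2r]$. Averaging over such $s$ bounds $r^{-2k}\int_{X_r}R^\delta$ by a constant times a finite sum of integrals
$$
\int_{y^{\mathbf a}\asymp r}y^{\mathbf c-2k\mathbf a-\delta\mathbf b}\prod_i\frac{dy_i}{y_i}.
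$$
For small $\delta$, all exponents are positive except at indices of equality in (10), where they vanish. If there is at most one such index, the integral is bounded: integrate in that variable first.

Two such indices cannot occur. Otherwise, restricting the remaining variables to $[1/2,1]$ and imposing $r\le y^{\mathbf a}\le2r$ would give a set on which $R$ is bounded and whose measure is at least $cr^{2k}\log(1/r)$. This contradicts (5). So (10) implies the proposition.

If $\mathbf a_i=0$, then $\mathbf c_i\ge1$ and (10) holds. Suppose $\mathbf a_i>0$. Expand $(r,\alpha)$ in powers of $y_i$ at an interior point of the face $y_i=0$. The coefficients lie in the field of real meromorphic germs in the other variables. Order this field, let $\mathcal R$ be its real closure, and put $\Bbbk=\mathcal R(\sqrt{-1})$.

The Puiseux series in $y_i$ over $\mathcal R$ form a real closed field, in which $y_i$ is a positive infinitesimal. A nonvanishing germ is a square or the opposite of a square. So the polynomials describing $X$ have the same signs at $(r,\alpha)$ in this field as on the cube. By the Tarski–Seidenberg principle, the bounds $|\alpha_j|\le1$ and conditions (X1) and (X2) hold over this field.

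Let $\mathbb K$ be the algebraically closed field of Puiseux series over $\Bbbk$. We use $r$ as its variable and normalize the valuation by $\operatorname{val}r=1$. The derivations $D=y_j\partial_{y_j}$ extend to $\mathbb K$ and satisfy
$$
\operatorname{val}Dx\ge\operatorname{val}x\qquad(x\in\mathbb K).\tag{11}
$$
The number $\mathbf c_i/\mathbf a_i$ is the valuation of the determinant with rows $(Dr/r,D\alpha)$. Expanding it along the first column reduces (10) to the following lemma.

**Lemma 6.1.** *Let $D_1,\dots,D_M$ be any $M$ of these derivations, and let $\kappa=\operatorname{val}\det(D_1\alpha,\dots,D_M\alpha)$. Then $\kappa\ge2k$. If $\kappa=2k$, then $k\in\mathcal Q_n$ and $\operatorname{val}R=0$.*

### 6.3. Proof of Lemma 6.1

Assume $\kappa\le2k$. An element of $\mathbb K$ is *integral* if its valuation is nonnegative, and its *reduction* is then its constant term. The *covolume* of a lattice over the ring of integral elements is the valuation of the determinant of a basis.

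**Step 1. Rescaling.** For $\beta\in\mathbb R^M$, let $u_\beta$ and $v_\beta$ be the real and imaginary parts of $F_\beta(z,\bar z)$, as polynomials in $(x,y)=(\operatorname{Re}z,\operatorname{Im}z)$. Let $U_j$ and $V_j$ be the real and imaginary parts of $\beta_jz^j+\beta_{-j}\bar z^j$, or of $\beta_0$ when $j=0$. Extend all these linearly to $\beta\in\mathbb K^M$. The harmonic forms $U_j$ with $j\le K$ and $V_j$ with $j\le n$ are free linear coordinates for $\beta$. We call $U_j,V_j$ the coordinates of degree $j$.

With $E$ as in (X1), put $u=u_\alpha+\operatorname{Re}E$ and $v=v_\alpha+\operatorname{Im}E$. These polynomials have $k$ distinct common zeros with coordinates of valuation at least $1$. Multiply $F_\alpha+E$ by a generic unimodular constant and rotate the plane generically; this changes neither $\kappa$ nor $R$. We may then assume that the coefficient of $y^j$ in $U_j(\alpha)$ has valuation $\min\operatorname{val}\alpha_{\pm j}$. Define
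$$
\phi(t)=\min_j\big(\operatorname{val}\alpha_j+|j|t\big),\qquad0\le t\le1.
$$
By (11), $2\operatorname{val}\alpha_0\le\kappa$, so $0\le\phi\le k$. Let $0=t_0<\dots<t_h=1$ be such that $\phi$ has slopes $d_1>\dots>d_h$ on the intervals $I_i=(t_{i-1},t_i)$.

For rational $t\in(0,1]$, set $u^t=r^{-\phi(t)}u(r^t\,\cdot)$ and $v^t=r^{-\phi(t)}v(r^t\,\cdot)$. These are integral. Their reductions $U^t$ and $V^t$ are harmonic, since $E$ and the nonharmonic terms in (2) disappear. They contain only degrees at which the minimum defining $\phi(t)$ is attained. More precisely:

- For $t\in I_i$, the polynomial $U^t$ is a fixed product of $d_i$ distinct linear forms over $\mathcal R$, none proportional to $x$.
- The polynomial $U^{t_i}$ has this product as its leading form. If $i<h$, its lowest form is the product attached to $I_{i+1}$.

So every $U^t$ is squarefree. Also $d_h\ge1$, because $U^1$ has a zero. If $\deg U^t>n$, the leading forms of $U^t$ and $V^t$ are the real and imaginary parts of a monomial in $z$, so $U^t$ and $V^t$ are coprime.

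**Step 2. Depths and linear constraints.** Let $\Gamma$ be an irreducible factor of $U^t$. Work over a ring $\Bbbk[[r^{1/g}]]$ containing all coefficients, and localize its polynomial ring modulo $u^t$ at $(r^{1/g},\Gamma)$. Since $U^t$ is squarefree, this is a discrete valuation ring with uniformizer $r^{1/g}$. Hence
$$
Av^t\equiv r^\tau B\pmod{u^t}\tag{12}
$$
for some $\tau\in[0,\infty]$ and integral polynomials $A,B$ whose reductions are not divisible by $\Gamma$. We call $\tau$ the *depth* of $\Gamma$. It is positive exactly when $\Gamma$ divides $V^t$.

A *test point* of $\Gamma$ is a zero $p=(x,y)\in\mathbb K^2$ of $u$ such that $r^{-t}p$ is integral and reduces to a nonzero point of $\Gamma=0$ at which $\partial_yU^t$ and the reductions of $A$ and $B$ do not vanish. By Hensel's lemma, all but finitely many points of that curve arise in this way. At a test point, $\lambda=(v_y/u_y)(p)$ is integral. Define
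$$
L_p(\beta)=r^{-\phi(t)}(v_\beta-\lambda u_\beta)(p).
$$
We claim that $\tau<\infty$ and that, for each of the derivations $D$,
$$
\operatorname{val}L_p(D\alpha)\ge\tau.\tag{13}
$$

Let $u^D,v^D$ be obtained by applying $D$ to the coefficients. Differentiating $u(p)=0$ and $v(p)$ gives
$$
(v^D-\lambda u^D)(p)=D(v(p))-(v_x-\lambda u_x)(p)\,Dx .
$$
By (12) and its derivative along the curve $u^t=0$, we have $\operatorname{val}v(p)=\phi(t)+\tau$ and $\operatorname{val}(v_x-\lambda u_x)(p)\ge\phi(t)+\tau-t$. By (11), the right side has valuation at least $\phi(t)+\tau$. The contribution of $E$ to the left side has valuation at least $2k+1$.

The form $r^{\phi(t)}L_p$ has integral coefficients, and its coefficient of $V_0$ is a unit. Thus $\kappa\ge\min(\phi(t)+\tau,2k+1)$. It follows that $\phi(t)+\tau\le2k$, which proves the claim.

**Step 3. How depths vary with the scale.** On $I_i$, let $\tau_1(t),\dots,\tau_{d_i}(t)$ be the depths of the linear factors of $U^t$. Hensel's lemma gives corresponding roots $y_j(x)$ of $u$, which are Laurent series convergent for $\operatorname{val}x\in I_i$. The Gauss valuation of $v(x,y_j(x))$ at $\operatorname{val}x=t$ is $\phi(t)+\tau_j(t)$. So each $\tau_j$ is concave and piecewise affine, with integer slopes.

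By Weierstrass preparation, $\prod_jv(x,y_j(x))$ is the norm of $v$ modulo $u$, and it is a power series on the disc $\operatorname{val}x>t_{i-1}$. It is nonzero, since depths are finite. It has at least $k$ zeros of valuation at least $1$, counted with multiplicity. By its Newton polygon, the slope $\mu(t)$ of its Gauss valuation is at least $k$. Therefore, almost everywhere on $I_i$,
$$
\sum_j\tau_j'(t)=\mu(t)-d_i^2,\qquad\mu(t)\ge k.\tag{14}
$$

Depths are also continuous at the endpoints. Let $t_*>0$ be an endpoint of $I_i$. Let $\Gamma$ be the factor of $U^{t_*}$ whose leading form (if $t_*=t_i$) or lowest form (if $t_*=t_{i-1}$) contains the $j$-th linear factor. We show that $\tau_j(t)$ tends to the depth $\tau$ of $\Gamma$ as $t\to t_*$.

Take a test point $p$ of that linear factor at scale $t$, where $|t-t_*|=\epsilon$ is small, and put $\tilde p=r^{-t_*}p$. Every fixed integral polynomial has valuation at least $-O(\epsilon)$ at $\tilde p$. Since $u^{t_*}(\tilde p)=0$, we get $\operatorname{val}U^{t_*}(\tilde p)\ge c-O(\epsilon)$ for a fixed $c>0$. The cofactor $U^{t_*}/\Gamma$ has valuation $O(\epsilon)$ at $\tilde p$, because its dominant form does not vanish on the $j$-th line. Hence $\operatorname{val}\Gamma(\tilde p)\ge c-O(\epsilon)$.

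Now take $A$ and $B$ from (12) for $\Gamma$. The ideal generated by $\Gamma$ and the reduction of $A$ contains a nonzero polynomial in $x$ alone, whose valuation at $\tilde p$ is $O(\epsilon)$. This forces $\operatorname{val}A(\tilde p)=O(\epsilon)$, and the same holds for $B$. By (12), $\tau_j(t)=\tau+O(\epsilon)$, as required.

Let $\operatorname{ord}$ denote the order of vanishing at the origin. Summing over the factors of $U^{t_i}$, define
$$
T_i^-=\sum_\Gamma\tau_\Gamma\deg\Gamma\quad(1\le i\le h),\qquad T_i^+=\sum_\Gamma\tau_\Gamma\operatorname{ord}\Gamma\quad(1\le i<h).
$$
Put $T_h^+=0$ and $T_0^+=\sum_j\tau_j(0^+)\ge0$. Integrating (14) gives
$$
\sum_{i=1}^h(T_i^--T_i^+)=T_0^++\int_0^1(\mu-\phi'^2)\,dt.\tag{15}
$$

**Step 4. Counting independent constraints.** Let $\mathcal B$ be the lattice of those $\beta$ whose coordinates of degree $j$ have valuation at least
$$
b_j=\max_{0\le t\le1}(\phi(t)-jt)=\phi(0)+\int_0^1(\phi'-j)_+\,dt .
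$$
It contains every $D\alpha$, and its covolume is $M\phi(0)+2\int_0^1e(\phi')\,dt$. Each $L_p$ is integral on $\mathcal B$. At scale $t_i$, its reduction involves no coordinate of degree greater than $d_i$.

Suppose some depth at $t_i$ is positive, so that $d_i\le n$. Let $W_i$ be the space of harmonic polynomials over $\Bbbk$ with terms of degrees $d_{i+1}<j\le d_i$, or $0\le j\le d_h$ if $i=h$. Identify it with the part of the reduction of $\mathcal B$ given by the corresponding coordinates $V_j$. On $W_i$, the reduction of $L_p$ is evaluation at the reduced test point.

For $\theta\ge0$, let $Q$ be the product of the factors of $U^{t_i}$ of depth greater than $\theta$, and suppose that $Q$ is not constant. Set
$$
s=\deg(U^{t_i}/Q)-\operatorname{ord}(U^{t_i}/Q)\quad(i<h),\qquad s=\deg(U^1/Q)\quad(i=h).
$$
The common kernel in $W_i$ of the evaluations at test points of $Q$ consists of multiples of $Q$. Harmonic forms of a given positive degree that vanish on a given real line form a one-dimensional space. So the dimension of the kernel is at most the number of degrees its nonzero elements can have.

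If $i<h$, these degrees lie between $\deg Q-\operatorname{ord}Q+d_{i+1}+1$ and $d_i$, which leaves $s$ values. If $i=h$, there are $s+1$ values. Since $\dim W_i=2(d_i-d_{i+1})$ for $i<h$ and $\dim W_h=2d_h+1$, the evaluations have rank at least
$$
2(\deg Q-\operatorname{ord}Q)+s\quad(i<h),\qquad 2\deg Q+s\quad(i=h).
$$

Choose test points of positive depth at $t_i$ with independent evaluations on $W_i$, greedily, beginning with the deepest factors. The sum of their depths is the integral of the rank over $\theta$. It is therefore at least $2(T_i^--T_i^+)+\int s\,d\theta$, where the integral runs over those $\theta$ for which $Q$ is not constant.

The reductions of all the chosen forms $L_p$, over all $i$, are independent, because their matrix on $\bigoplus W_i$ is block triangular. Let $\mathcal L\subset\mathcal B$ be defined by $\operatorname{val}L_p\ge\tau_p$ at the chosen points, where $\tau_p$ is the corresponding depth. Its covolume exceeds that of $\mathcal B$ by $\sum\tau_p$. By (13), it contains every $D\alpha$. Using (15), we get
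$$
\kappa\ge\operatorname{covol}\mathcal L\ge M\phi(0)+2T_0^++\sum_i\int s\,d\theta+2\int_0^1\big(e(\phi')-\phi'^2+\mu\big)\,dt.\tag{16}
$$

Where $\phi'\le n+1$, the last integrand is $\mu\ge k$. Where $\phi'\ge n+2$, all depths vanish, so $\mu=\phi'^2$ and the integrand is $e(\phi')\ge0$. If in addition $t>\phi(0)$, then $\phi(t)<(K+1)t$, and (X2) applied at radius $r^t$ gives $e(\phi')>k$. Hence
$$
\kappa\ge2k+(M-2k)\phi(0)\ge2k .
$$

**Step 5. The equality case.** We now have $\kappa=2k$, and equality holds throughout (16). So $\phi(0)=T_0^+=0$, $\phi'\le n+1$, $\mu=k$, and $s=0$ whenever it is defined. Moreover the vectors $D\alpha$ generate $\mathcal L$. Consequently every element of $\mathcal L$ satisfies the bound (13) at *every* test point. Finally, on each $I_i$ the functions $\tau_j$ are concave with affine sum, so they are affine.

*Claim.* Suppose that all depths at $t_1,\dots,t_{i-1}$ have a common value $\tau_0$, with $\tau_0=0$ if $i=1$. Then the slopes of the $\tau_j$ on $I_i$ are at most $1$.

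Let $d=d_i$, and let $p$ be a test point of the $j$-th linear factor at a scale $t\in I_i$. We have $b_{d+1}=\phi(t_{i-1})-(d+1)t_{i-1}$. Take $\beta^0\in\mathcal B$ with $F_{\beta^0}$ equal to $r^{b_{d+1}}\psi_{d+1}$ or to $\sqrt{-1}\,r^{b_{d+1}}\psi_{d+1}$. After rescaling and reduction, the two choices give independent values of $(u_{\beta^0},v_{\beta^0})(p)$, since $x^2+y^2\ne0$ at a nonzero point of a real line. For one of them, therefore,
$$
\operatorname{val}L_p(\beta^0)=b_{d+1}+(d+1)t-\phi(t)=t-t_{i-1}.
$$

At the chosen points of scales $t_i,\dots,t_h$, the forms take values of valuation at least $t_i-t_{i-1}$ on $\beta^0$. Their reductions are independent, so we can make them all vanish by adding an element of $r^{t_i-t_{i-1}}\mathcal B$. The resulting $\beta\in\mathcal B$ still has $\operatorname{val}L_p(\beta)=t-t_{i-1}$, and $r^{\tau_0}\beta\in\mathcal L$. Hence $\tau_j(t)\le\tau_0+t-t_{i-1}$. Since $\tau_j(t_{i-1}^+)=\tau_0$, the claim follows.

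On $I_1$ the depths start at $0$ and are nonnegative, so their slopes are $0$ or $1$. Every depth at $t_1$ is thus $0$ or $t_1$. Let $Q$ be the product of the factors of depth $t_1$. By (14), $k=d_1^2+\deg Q$.

We show that $\deg Q$ is $0$ or $d_1$. Suppose that $Q$ is not constant. If $h=1$, then $s=0$ gives $\deg Q=d_1$. If $h>1$, note that $Q$ divides $V^{t_1}$. The parts of degree $d_1$ of $U^{t_1}$ and $V^{t_1}$ then vanish on a common line, so they are proportional. For a suitable $\lambda$, the polynomial $V^{t_1}-\lambda U^{t_1}$ is a multiple of $Q$ of degree less than $d_1$ and order at least $d_2$. The condition $s=0$ reads $d_1-\deg Q=d_2-\operatorname{ord}Q$, so this polynomial is zero. Every factor of $U^{t_1}$ then has positive depth, and $\deg Q=d_1$.

Thus $k$ is $d_1^2$ or $d_1(d_1+1)$, and all depths at $t_1$ are equal. If $h\ge2$, the claim and (14) give $k\le d_2^2+d_2<d_1^2$, which is impossible. So $h=1$, and $\phi$ is linear with slope $d=d_1\le n+1$. If $k=d(d+1)$, the depths are positive and so $d\le n$. This proves $k\in\mathcal Q_n$.

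It remains to bound $R$. The form of $\phi$ shows that $H$ is integral and that $\|H_d\|^2$ is a unit. This suffices when $k=d^2$. When $k=d(d+1)$, all depths at $t=1$ equal $1$, and
$$
u^1\equiv\operatorname{Re}H,\qquad v^1\equiv\operatorname{Im}H\pmod r .
$$
Choose an integral $\lambda$ such that $Y=\operatorname{Im}H-\lambda\operatorname{Re}H$ has no $y^d$ term. Suppose that the least valuation $\theta$ of its coefficients is less than $1$. Evaluating at the rescaled test points shows that the reduction of $r^{-\theta}Y$ vanishes on $U^1=0$. It has degree at most $d$, so it is a nonzero constant multiple of $U^1$. This is impossible, because $U^1$ has a $y^d$ term.

Hence $\operatorname{Re}H\wedge\operatorname{Im}H$ has valuation at least $1$. In both cases $R$ is integral, and $R\ge2$ gives $\operatorname{val}R=0$. ∎
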